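# Universal Prediction in a Self-Chosen Order: Possible on the Line, Impossible in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—An individual binary array is to be predicted one site at a time, in an order that the predictor chooses as it goes. The reference class consists of Markov rules. Such a rule gives each unread site a guess and a score, both determined by a partly read finite neighborhood, and reads the site of highest score next. The asymptotic minimax regret with respect to this class is determined in every dimension. On the line it is zero. In every dimension $d\ge2$ it is $\frac12\log_2\frac54\approx0.161$ errors per site. More precisely, when the best Markov rule errs at rate $\pi$, a universal scheme can guarantee the rate $h(\pi)/2$, where $h$ is the binary entropy, and for $d\ge2$ no scheme can guarantee less. Thus, in the plane, predictability can be exploited universally only to the extent that it implies compressibility.

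**Index Terms**—Predictability, compressibility, individual arrays, scanning, Markov predictors, minimax regret.

## I. INTRODUCTION

Suppose that a binary picture is covered, and that an observer must uncover it pixel by pixel, guessing each pixel before seeing it. The observer may choose the order. A natural policy is to look at the uncovered surroundings of every remaining pixel, and to proceed where the guess seems safest. Many policies of this kind exist, and the best one depends on the picture. Can a single scheme do as well as the best of them on every picture?

For a sequence read from left to right, Feder, Merhav and Gutman [1] showed that the answer is yes. One sequential scheme matches all Markov predictors on every individual sequence, and thereby all finite-state predictors. They also showed that the resulting predictability $\pi$ is not a function of the compressibility $\rho$, but ranges over $h^{-1}(\rho)\le\pi\le\rho/2$. This distinction matters more when the order is free. Lempel and Ziv [2] showed that one fixed scan suffices for universal compression of pictures. The number of prediction errors, however, depends on the scan.

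Merhav and Weissman [3] introduced *scandictors*, which both scan and predict. Cohen, Merhav and Weissman [4] constructed a universal scandictor for stationary random fields. For individual arrays they bounded the excess loss of the Peano–Hilbert scan over finite-state scans. They also exhibited two scandictors with which no scheme can compete. In that example one real-valued pixel encodes the whole array, and the two scandictors use unbounded memory to decode it. It therefore does not address references of bounded complexity, which are the subject of [1].

We study the Markov predictors of [1] when the context determines where to predict as well as what to predict. Orders of this kind are used in texture synthesis [5], and reading the most confident site first is a standard order for masked generative models [6]. We prove three results.

1. In every dimension, a universal scheme attains the error rate $h(\pi)/2$ whenever some Markov rule attains $\pi$ (Theorem 1).
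2. In one dimension, the same scheme attains $\pi$ (Theorem 2).
3. In two or more dimensions, no scheme can guarantee less than $h(\pi)/2$ (Theorem 3).

The third result is the main one. It holds against a fixed finite list of rules with a fixed window, on arbitrarily large arrays, and with no limit on the scheme's memory or computation. One would expect to identify the best of finitely many local rules by trying each on a small part of the array. This fails because the pattern of read and unread sites is itself a memory. In the plane, a local rule can use it to carry keys down through arbitrarily many scales. We construct an array in which every key is cheap to obtain from the key above it, and is otherwise unavailable until it is useless.

The first result adapts the entropy bounds of [1] and [4]. The second uses crossing sequences in the manner of Hennie [7]. The third borrows from secret sharing [8], coset coding [9], all-or-nothing transforms [10], and the hierarchical embedding of computation in the plane [11].

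## II. MARKOV SCANDICTORS AND PREDICTABILITY

Let $x$ be a binary array indexed by $\{0,1,\dots\}^d$, and let $\Lambda_n=\{0,\dots,n-1\}^d$. Logarithms are to base 2.

A *scandictor* on a finite set of sites repeatedly selects an unread site, guesses its value, and reads it, until all sites are read. Its choices may depend on everything read so far and on private randomness. We write $e_n(A,x)$ for the expected fraction of wrong guesses of a scandictor $A$ on $\Lambda_n$.

At any moment, the *context of order $r$* of a site $v$ lists one symbol for each $u\in\{-r,\dots,r\}^d$. The symbol is $x_{v+u}$ if that site has been read, $*$ if it is unread, and $\#$ if it is outside $\Lambda_n$. A *Markov scandictor of order $r$* assigns a score and a guess to every context. At each step it selects the unread site of highest score, taking the lexicographically first in case of a tie, and makes the corresponding guess. When $d=1$ and the score is constant, this is the Markov predictor of [1].

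Only the ranking of the scores matters, so there are finitely many Markov scandictors of order $r$. Let $\pi_r(x,n)$ be the least value of $e_n(M,x)$ among them. It is nonincreasing in $r$, and constant guesses show that it is at most $1/2$. Define the *predictability* of $x$ by

$$\pi(x)=\lim_{r\to\infty}\limsup_{n\to\infty}\pi_r(x,n),\tag{1}$$

and the *minimax regret* by

$$R_d(r,n)=\inf_A\max_x\,[\,e_n(A,x)-\pi_r(x,n)\,],\tag{2}$$

where the infimum is over all scandictors on $\Lambda_n$.

## III. A UNIVERSAL SCHEME AND THE COMPRESSION BOUND

We use the block scheme of [4]. Let $\mathcal A_m$ be the finite set of deterministic scandictors on $\Lambda_m$. Place $N=\lfloor n/m\rfloor^d$ disjoint cubes of side $m$ on a grid in $\Lambda_n$. The scheme $U$ treats the cubes one after another, drawing a member of $\mathcal A_m$ for each by exponential weighting. It guesses the leftover sites arbitrarily.

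A finished cube is completely known, so the loss of every member of $\mathcal A_m$ on it can be evaluated. The expected regret per site on the cubes is therefore at most $\sqrt{\ln|\mathcal A_m|/(2N)}$ [12, Theorem 2.2]. Let $m=m_n$ tend to infinity through the factorials, so slowly that this quantity and $m/n$ tend to zero. Then, uniformly in $x$,

$$e_n(U,x)\le\min_{A\in\mathcal A_m}\{\text{average error fraction of $A$ over the cubes}\}+o(1).\tag{3}$$

**Theorem 1:** For every $d$ and $r$, uniformly in $x$,

$$e_n(U,x)\le\tfrac12h(\pi_r(x,n))+o(1).$$

*Proof:* Let $M$ attain $\pi_r(x,n)$. The *rim* of a cube consists of its sites within distance $r$ of its complement. Consider the order in which $M$ reads the sites of the cube. Describe the cube by giving the values of the rim sites, their positions in this order, the number $j$ of errors made in the cube, and the positions of these errors in the order.

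This description determines the cube. At each position, either a specified rim site is read, or the site read is the best unread site off the rim. The contexts of sites off the rim lie within the cube and are known by induction. Hence the site and its guess are known, and the list of errors gives its value.

The description can be written in a prefix code of length $m^dh(j/m^d)+O(m^{d-1}\log m)$. By concavity and uniform continuity of $h$, the empirical entropy $\hat H$ of the $N$ cubes satisfies

$$\hat H\le m^d\,[\,h(\pi_r(x,n))+o(1)\,].$$

Now let $A\in\mathcal A_m$ scan lexicographically and guess the symbol that most often follows the current prefix among the $N$ cubes. Since $\min(p,1-p)\le h(p)/2$, the chain rule shows that $A$ averages at most $\hat H/2$ errors per cube. Apply (3). $\square$

The last step uses a fixed scan. Thus the same bound is attained by the counting predictor of [1, Section III] along that scan, with the current prefix of the cube as its state.

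## IV. UNIVERSALITY IN ONE DIMENSION

**Theorem 2:** For $d=1$ and every $r$, uniformly in $x$,

$$e_n(U,x)\le\pi_r(x,n)+o(1).$$

In particular, $\limsup_n e_n(U,x)\le\pi(x)$ for every sequence $x$.

Seen from a typical site, a Markov scandictor makes a bounded number of sweeps along the line. We shall imitate these sweeps one at a time.

**Lemma 1:** For every Markov scandictor $M$ on the line there is a constant $W$ such that, for every input and every cut between adjacent sites, $M$ moves from one side of the cut to the other at most $W$ times.

*Proof:* The readings of the $2r$ sites nearest the cut divide time into at most $2r+1$ stretches. Within a stretch, reading on one side does not affect the scores on the other.

Let $\alpha$ be the best score on the left when $M$ crosses to the right, with $\alpha=-\infty$ if no site remains there. Then $M$ returns only when the best score on the right is at most $\alpha$. It crosses to the right again only when the best score on the left is strictly smaller than that. Thus $\alpha$ strictly decreases between successive rightward crossings in a stretch, and it has finitely many possible values. $\square$

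*Proof of Theorem 2:* Suppose the theorem fails. There are finitely many rules of order $r$, so there are a single rule $M$, a number $\epsilon>0$, and inputs $x^{(n)}$ for infinitely many $n$, such that

$$e_n(U,x^{(n)})\ge e_n(M,x^{(n)})+\epsilon.\tag{4}$$

Record the run of $M$ on $x^{(n)}$. For each site, record its value, its guess, and the displacements in $\mathbb Z\cup\{\infty\}$ to the sites read just before and just after it. For each pair of sites, record which was read first. Move the origin to a uniformly chosen site. By compactness, a subsequence converges in distribution to a stationary object on $\mathbb Z$, with values $X$, guesses $G$ and a linear order $\prec$. Along this subsequence,

$$e_n(M,x^{(n)})\to\Pr\{G_0\ne X_0\}.$$

By Lemma 1, the total distance traveled by $M$ is at most $Wn$. Hence, in the limit, every site has an immediate successor and an immediate predecessor under $\prec$. Conditions on finitely many sites also pass to the limit. Thus every cut is crossed at most $W$ times. Moreover, when exactly the sites preceding $v$ have been read, $M$ prefers $v$ to every other unread site and guesses $G_v$.

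Call an orbit of the successor map a *pass*. A pass is a doubly infinite sequence of distinct sites and is an interval of $\prec$. It crosses each cut finitely often, so each of its ends tends to $+\infty$ or $-\infty$.

If both ends tend to $+\infty$, the pass has a leftmost site. By stationarity, if such sites exist then almost surely infinitely many are negative. The cut at the origin would then be crossed infinitely often. The case of $-\infty$ is symmetric. Hence every pass traverses the whole line, rightward or leftward, and there are at most $W$ passes.

Put the $j$th pass in slot $2j-1$ if it is rightward and in slot $2j$ if it is leftward. The other slots among $1,\dots,2W$ are *vacant*. Let $G^i$ equal $G$ on the passes in slots $1,\dots,i$, and $*$ elsewhere.

A *completion* on an interval is given a partial field of guesses there, together with the values at the guessed sites, and scandicts the remaining sites. Let $V_i$ be the infimum, over all intervals and completions started from $G^i$, of the expected fraction of wrong guesses, old and new. Then $V_{2W}=\Pr\{G_0\ne X_0\}$.

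**Lemma 2:** $V_{i-1}\le V_i$ for $1\le i\le 2W$.

*Proof:* Let the slot be rightward; the other case is the same with the ends exchanged. Fix $\eta>0$ and a completion $A$, on intervals of length $m$, whose value from $G^i$ is at most $V_i+\eta$. Put $Y=(X,G^{i-1})$.

If the slot is vacant, let $\Xi$ record this fact. Otherwise, let $\Xi$ list the sites greater than $-r$ that the pass has read by its last visit to $(-\infty,0]$, together with their guesses. The list is finite, so $\Xi$ takes countably many values. By martingale convergence, there is $R\ge r$ such that the conditional laws of $\Xi$ given $Y$ and given $Y_{[-R,R]}$ have expected total variation distance at most $\eta$.

By stationarity, there is $D$ such that, for each $L$, the following holds with probability at least $1-\eta$. Either the slot is vacant, or the first site beyond $L$ visited by the pass is at most $L+D$, and from then on the pass stays above $L-D$. Take $L$ so large that, with probability at least $1-\eta$, $\Xi$ lists no site beyond $L$.

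On $[-R,L+D+r]$, complete $G^{i-1}$ as follows.

1. Read the unread sites of $[-R,R]$ with arbitrary guesses. Draw $\Xi'$ from the conditional law of $\Xi$ given $Y_{[-R,R]}$.
2. Start a *nominal* field of guesses at $G^{i-1}$, disregarding step 1. Unless $\Xi'$ says "vacant," enter its guesses at the nominally unread sites of the interval that it lists, and read these sites. Then, unless $\Xi'$ says "vacant," run $M$ on $[1,L+D]$, with contexts taken from the nominal field, until it has read a site beyond $L$ or no site remains.
3. Apply $A$, starting from the nominal field, to consecutive intervals of length $m$ in $[1,L-D]$. Guess all remaining sites arbitrarily.

When a site read in step 1 is requested again, its stored value is used. The actual and nominal guesses therefore differ at no more than $2R+1$ sites.

We may couple $\Xi'$ with $\Xi$, without changing the law of $(Y,\Xi')$, so that they differ with probability at most $\eta$. Outside an event of probability $3\eta$, step 2 then reproduces the pass move for move, and the nominal field equals $G^i$ on $[1,L-D]$. The expected error fraction is at most $V_i+4\eta+O((R+D+m)/L)$. Let $L\to\infty$ and then $\eta\to0$. $\square$

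It follows that $V_0\le\Pr\{G_0\ne X_0\}$. Hence some deterministic scandictor $A$ on an interval of some length $m$ has expected error fraction at most $\Pr\{G_0\ne X_0\}+\epsilon/2$ on $X$.

By convergence in distribution, its average over all $m$-windows of $x^{(n)}$ is at most $e_n(M,x^{(n)})+\epsilon/2+o(1)$. The same holds for the disjoint windows at some offset. Since $m$ divides $m_n$ for large $n$ and $m_n\to\infty$, a member of $\mathcal A_{m_n}$ achieves this average up to $o(1)$. Now (3) contradicts (4). $\square$

## V. NONUNIVERSALITY IN HIGHER DIMENSIONS

**Theorem 3:** Let $d\ge2$, $0<\theta\le1/2$ and $\epsilon>0$. There are an order $r$ and a random binary array $X$ such that, for all sufficiently large $n$,

$$\pi_r(X,n)\le\theta+\epsilon\quad\text{with probability one},\tag{5}$$

while every scandictor $A$ on $\Lambda_n$ satisfies

$$E\,e_n(A,X)\ge\tfrac12h(\theta)-\epsilon.\tag{6}$$

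The proof occupies this section. Fix $0<\eta<\min\{\epsilon/4,h(\theta)\}$. We first build sources that are hard to predict without a key. We then nest them, and finally show that a Markov rule can distribute the keys.

### A. Sealed Sources

A *sealed source* on a finite set $B$ has a *key* $k\in\{0,1\}^\kappa$ and a *tag* $z\in\{0,1\}^t$. Given these, it draws an array on $B$. As sites are read, it marks one of the readings as its *opening*. This decision may be randomized and may use anything the source has drawn, but it may not depend on future requests. The opening is only a device for the analysis, and scandictors do not see it.

Up to the opening, a reading has three possible outcomes: "closed, value 0," "closed, value 1," and "open." We require two properties.

- The tag is a function of the array alone.
- For each key, the conditional probabilities of the three outcomes, given the site requested and all earlier sites and outcomes, do not depend on the tag.

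The *cost* of the source is the least expected number of errors that a scandictor makes before the opening, divided by $|B|$, when the key is uniform and unknown. By the second property, it does not depend on the tag.

**Lemma 3:** There are integers $C$ and $\kappa_0$, depending only on $\theta$ and $\eta$, with the following property. For every $t$ and all large $w$, there is a sealed source on $b=Cw$ sites, with $\kappa_0$-bit keys and $t$-bit tags, whose cost is at least $h(\theta)/2-2\eta$. For each key there is a deterministic scandictor that makes at most $(\theta+\eta)b$ errors on every array drawn with that key.

The proof is in Appendix A.

We next combine $q$ copies of a sealed source, the *children*, into a *parent*. Let $q$ be a power of two, let $s=\lceil q^{3/4}\rceil$, and let $\nu$ be a positive integer. Assume that

$$\nu\le s<q/2,\qquad t\ge q\kappa.\tag{7}$$

Identify the children's tags with elements of $GF(2^t)$, and fix distinct elements $\alpha_1,\dots,\alpha_q$ of this field.

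The parent's key is a list of $s$ indices in $\{1,\dots,q\}$. Let $T$ be the set of listed indices. The parent's tag is a vector $z\in GF(2^t)^\nu$. Given these, draw the children's tags $Z_1,\dots,Z_q$ uniformly subject to

$$\sum_{i=1}^q\alpha_i^{\,l}Z_i=z_l,\qquad l=0,\dots,\nu-1.\tag{8}$$

Define the children's keys by

$$(K_1,\dots,K_q)=\text{the first $q\kappa$ bits of }\sum_{i\in T}Z_i.\tag{9}$$

Given their keys and tags, the children operate independently. The parent opens when $q-s-\nu$ children have opened.

A scandictor that knows $T$ can read these few children, compute their tags, and obtain all the keys. The next lemma shows that one that does not know $T$ gains almost nothing from (9).

**Lemma 4:** The parent is a sealed source. Its cost is at least that of a child minus

$$\delta(q)=2s/q+e^{-\sqrt q}.$$

*Proof:* By (8), the parent's tag is a function of its array.

The interaction with the children can be generated step by step, using all their keys but consulting $Z_i$ only when child $i$ opens. Indeed, until then the probabilities of its outcomes do not depend on $Z_i$.

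Any $\nu$ columns of the Vandermonde matrix in (8) are independent. Hence, for every $z$, any $q-\nu$ of the tags are independent and uniform, even if they are selected adaptively. Fix $T$, and disclose the tags indexed by $T$, which determine all the keys. Disclose each other tag when its child opens. At most $q-\nu$ tags are disclosed by the parent's opening. The law of the outcomes up to that opening therefore does not depend on $z$, and the parent is sealed.

To bound the cost we may now take $z$ uniform, so that $Z_1,\dots,Z_q$ are independent and uniform. Compare this experiment with an *ideal* one, in which the children's keys are uniform and independent of $T$ and of the tags.

Given $T$, the sum in (9) is uniform and independent of any collection of tags that omits a member of $T$. Generate both experiments by drawing the keys first and each tag when its child opens. They can then be coupled to agree until the last child in $T$ opens.

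In the ideal experiment, $T$ is independent of the whole interaction. Let $O$ be the set of the first $q-s-\nu$ children to open. Then

$$\Pr\{T\subseteq O\}\le(1-s/q)^s\le e^{-\sqrt q}.\tag{10}$$

Let a child have $b'$ sites and cost $\lambda$. In the ideal experiment, conditioning on the other children turns any scandictor into a scandictor for child $i$, whose key is uniform. Hence the expected number of errors in child $i$ before its own opening is at least $\lambda b'$.

For $i\in O$ these errors precede the parent's opening, and at most $2s$ children are outside $O$. So at least $(q\lambda-2s)b'$ errors are expected before the parent opens. By (10), returning to the real experiment lowers this by at most $qb'e^{-\sqrt q}$. $\square$

### B. The Hierarchy

Divide the orthant into *cells*, which are cubes of a side $a$ to be chosen later. Each cell has $b$ *payload* sites, which will carry the source of Lemma 3. Cells are the blocks of level 0.

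A *tile* is a cube whose side, measured in cells, is a large power of two. We organize it into levels $1,\dots,J+1$. A block of level $j$ is a cube of $q_j=f_j^d$ blocks of level $j-1$, and the tile itself has level $J+1$. For a constant $j_0$, choose powers of two satisfying

$$2^{j+j_0}\le f_j\le4^{j+j_0}\quad(1\le j\le J),\qquad f_{J+1}=2^{j_0}.\tag{11}$$

This is possible for every sufficiently large tile: take $f_j=2^{j+j_0}$ for as many levels as fit, and absorb the remaining factor into $f_J$.

Put $\nu=64^d$. Give the cells tags of length $\nu^{j_0+1}$, and apply the parent construction at each level, with $q=q_j$ and $s_j=\lceil q_j^{3/4}\rceil$. Tags at level $j$ then have length $\nu^{j+j_0+1}$. Keys at level $j\ge1$ have length $s_j\log q_j\le q_j^2$.

Since $q_j\le4^{d(j+j_0)}$, condition (7) holds at every level when $j_0$ is large. By (11), we may also choose $j_0$ so that, for every tile,

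$$\sum_{j=1}^{J+1}\delta(q_j)\le\eta.\tag{12}$$

By Lemmas 3 and 4, the payload of a tile is a sealed source of cost at least $h(\theta)/2-3\eta$. Because $f_{J+1}$ is constant, the length of a tile's key does not depend on its size.

### C. Distributing the Keys

A *network* is a directed graph, possibly with cycles, in which every node fires at most once. An AND node is ready to fire when all its inputs have fired, and an OR node when one of them has. Each such node has at least one input.

A bit is carried by two nodes, its *rails*, and it arrives when the rail naming its value fires. By De Morgan's laws, a Boolean circuit can be converted to a network of proportional size, with in-degree and out-degree at most two. This network fires only correct rails, and it delivers its outputs once its inputs have arrived.

Give every block an input node called *blind*, input rails for its key, and output rails for its tag. A cell behaves as follows. If *blind* fires, its payload is read with arbitrary guesses. If a key arrives, its payload is read by the scandictor of Lemma 3 for that key. When the payload has been read, the cell outputs its tag.

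A block of higher level contains a subnetwork with four tasks.

1. From the block's key, compute the bits $u_i=1\{i\in T\}$.
2. Fire *blind* for child $i$ if the block's own *blind* fires or if $u_i=1$ arrives.
3. Compute $\sum_i u_iZ_i$ and hence the keys (9). Pass $K_i$ to child $i$ only if $u_i=0$ has arrived.
4. From all the children's tags, compute the block's tag by (8).

In task 3, the product $uy$ of two bits fires its 1-rail when both 1-rails have fired, and its 0-rail when either 0-rail has. Thus the sum does not wait for children outside $T$. The subnetwork of a level-$j$ block has at most $2^{c(j+j_0+1)}$ nodes, where $c$ depends only on $d$.

The following statements hold by induction on the level, whatever the timing of the firings. A block that receives *blind* and no key has all its cells read blind, and outputs its tag. A block that receives its correct key and no *blind* sends *blind*, and no key, to the children in $T$. It obtains their tags, and sends correct keys, and no *blind*, to the other children.

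Consequently, if a tile is given its key, all its payload is eventually read, each cell either blind or with its correct key. By (12), the fraction of cells read blind is at most $\sum_js_j/q_j\le\eta$. The error fraction on the payload is therefore at most

$$\theta+2\eta.\tag{13}$$

**Lemma 5:** Let $d\ge2$. After its wires are subdivided by one-input OR nodes, the network of a tile can be laid out in that tile as follows. The input and output nodes of each cell lie in that cell, wires join equal or adjacent cells, and every cell holds at most $N_0$ nodes. The constant $N_0$ depends neither on the size of the tile nor on $a$.

The proof is in Appendix B. It is the only place where $d\ge2$ is used.

### D. The Array and the Markov Rules

Choose $p$ with $(d+1)2^{-p}\le\eta$. Measuring in cells, let shell $i$ be $\Lambda_{2^{i+1}}\setminus\Lambda_{2^i}$. Divide every sufficiently large shell $i$ into tiles of side $2^{i-p}$. Label a tile by its position in its shell and by $i$ modulo $p+1$. There are finitely many labels.

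If $2^i\le n/a<2^{i+1}$, call a tile *current* when it lies within the sites $\Lambda_n$ and belongs to one of the shells $i-p,\dots,i$. Current tiles have distinct labels. For large $n$ they cover all of $\Lambda_n$ except a fraction at most $2^{-dp}+d2^{-p}\le\eta$.

Draw the payloads of the tiles independently, each with a uniform key and tag zero. All other sites have fixed values, which we now specify. Let $g=\lceil2/\eta\rceil$, and let $a\ge2g$ be a multiple of $g$.

- The *marker* of a cell consists of its lowest corner and the next $g-1$ sites along the first axis. These sites have value 0.
- Every other site whose first coordinate is divisible by $g$ is a *guard*, with value 1.
- A fixed number of *header* sites in each cell list the nodes placed there by Lemma 5, with their types and inputs. For a rail of a tile's key, they also give the tile's label. Cells outside the tiles have no nodes.
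- Each cell has $N_0$ *flag* sites, one for each possible node. Flags and unused sites have value 0.

The numbers of header and flag sites do not depend on $a$. Choose $a$ so large that $b=Cw\ge(1-\eta)a^d$ of the remaining sites can serve as payload, with $w$ large enough for Lemma 3.

Along the first axis, the word $0^g1$ begins exactly at the lowest corners of cells. Indeed, any $g$ consecutive zeros include such a corner, and the first 1 after it is $g$ sites away.

*Proof of (6):* Given the other tiles, a scandictor on $\Lambda_n$ induces a scandictor on the payload of each current tile. These payloads occupy a fraction at least $1-2\eta$ of $\Lambda_n$, and each has cost at least $h(\theta)/2-3\eta$. Hence $E\,e_n(A,X)\ge h(\theta)/2-4\eta$.

*Proof of (5):* Put $r=3a$. For each table assigning a key to every label, define a Markov scandictor of order $r$ as follows.

Call a site *oriented* if its context shows the origin, recognized by the symbols $\#$, or a fully read copy of $0^g1$ along the first axis. The context then determines the site's position in its cell. Regard a node as fired when its flag has been read. A rail of a tile's key is ready if it agrees with the table. The scores are:

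- 2, for an oriented marker, guard or header site;
- 1, for the flag of a ready node, and for a payload site that its cell is due to read next according to Section V-C;
- 0, otherwise.

A payload site read with a key receives the guess prescribed by Lemma 3. All other guesses are 0. These conditions involve only a site's own cell and the adjacent cells, so they are functions of its context.

Orientation spreads from the origin to each adjacent cell. Hence all marker, guard and header sites are read first. The networks then run, and no site of score 0 is read until none of them can advance. Networks of different tiles do not interact.

The current tiles have distinct labels, so some table holds all their keys. By (13), the corresponding rule errs on a fraction at most $\theta+2\eta$ of their payload. All other sites form a fraction at most $2\eta$ of $\Lambda_n$. Thus $\pi_r(X,n)\le\theta+4\eta$, and Theorem 3 is proved. $\square$

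## VI. THE MINIMAX REGRET AND COMPRESSIBILITY

The three theorems determine the price of universality.

**Theorem 4:** The minimax regret (2) satisfies

$$\lim_{r\to\infty}\liminf_{n\to\infty}R_d(r,n)=\lim_{r\to\infty}\limsup_{n\to\infty}R_d(r,n)=\begin{cases}0,&d=1,\\[2pt] \frac12\log\frac54,&d\ge2.\end{cases}$$

Moreover, let $d\ge2$, $0<\theta\le1/2$ and $\epsilon>0$. For every sequence of scandictors $A_n$ there is an individual array $x$ with

$$\pi(x)\le\theta+\epsilon,\qquad\limsup_{n\to\infty}e_n(A_n,x)\ge\tfrac12h(\theta)-\epsilon.$$

*Proof:* On fair coin flips every scandictor has expected error $1/2$, so $R_d(r,n)\ge0$. Theorem 2 now settles $d=1$.

The function $h(\theta)/2-\theta$ is maximized at $\theta=1/5$, where it equals $\frac12\log\frac54$. For $d\ge2$, Theorem 1 gives the upper bound. Theorem 3 with $\theta=1/5$ gives the lower bound, since $R_d(r,n)$ is nondecreasing in $r$.

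Finally, (6) and Fatou's lemma give $E\limsup_ne_n(A_n,X)\ge h(\theta)/2-\epsilon$, while $\pi(X)\le\theta+\epsilon$ almost surely by (5). $\square$

We conclude with some consequences and limits of these results.

1) The region $h^{-1}(\rho)\le\pi\le\rho/2$ of [1] acquires an operational meaning in the plane. A rule with error rate $\pi$ shows that the array can be compressed to $h(\pi)$ bits per site, and compression to that rate permits prediction at rate $h(\pi)/2$. Theorem 3 says that this detour is the best universal guarantee. In particular, the counting predictor of [1] along a fixed scan is asymptotically minimax for $d\ge2$.

2) The ratio $h(\theta)/(2\theta)$ is unbounded as $\theta\to0$. For $d\ge2$, therefore, no scheme comes even within a constant factor of $\pi(x)$ on all arrays.

3) The rules in Theorem 3 use only three scores, and their performance bound does not depend on how ties are broken. They do need to see which nearby sites have been read. The theorem makes no claim about the finite-state scanners of [2] and [4], which lack this ability.

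The order $r$ in Theorem 3 is very large, and it would be interesting to find the least order at which universality fails. Theorem 2 rests on compactness and gives no rate of convergence. We also do not know whether one can compete, in the plane, with finite automata that may reread sites but cannot mark them.

## APPENDIX A

*Proof of Lemma 3:* Put $\beta=h(\theta)-\eta$. Choose $C$ so large that, with $C_0=\lfloor\eta C\rfloor$,

$$(1-\beta)C_0-C^{2/3}\ge6,\qquad 2C\exp(-2C^{1/3})\le\eta.\tag{A.1}$$

Divide the $b$ sites into $C$ chunks of length $w$. Let $\kappa_0=\lceil\log C!\rceil$. Map keys to orderings of the chunks so that, under a uniform key, each ordering has probability at most $2/C!$. Let $\mathcal E$ be the set of $w$-bit words of weight at most $\theta w$. For large $w$, $|\mathcal E|\ge2^{\beta w}$.

For a key $k$, write $y_1,\dots,y_C$ for the chunks in the corresponding order. Let $\mathcal C_k$ consist of the arrays satisfying

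$$y_j\oplus F_k(y_1,\dots,y_{j-1})\in\mathcal E,\qquad C_0<j\le C,\tag{A.2}$$

where $F_k$ takes values in $\{0,1\}^w$. Reading the chunks in this order and guessing $F_k$ after the first $C_0$ chunks gives at most $(\theta+\eta)b$ errors.

Given $(k,z)$, the source draws its array $Y$ uniformly from the members of $\mathcal C_k$ with $\zeta(Y)=z$, for a function $\zeta:\{0,1\}^b\to\{0,1\}^t$. We choose all values of the $F_k$ and of $\zeta$ independently and uniformly, and show that a suitable choice exists.

Call a set $S$ of sites *safe* for $k$ if, for every $j$, the number $a_j$ of its sites in the first $j$ chunks is at most $(\beta j+C^{2/3})w$. Subsets of safe sets are safe. By (A.1), the set of all sites is unsafe.

Fix $k$, $z$, a safe set $S$, and values $u$ on $S$. For $C_0\le j\le C$, let $N_j$ count the prefixes $(y_1,\dots,y_j)$ that satisfy (A.2) and agree with $u$. Put

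$$\mu_j=2^{C_0w-a_j}|\mathcal E|^{j-C_0}.$$

Then $N_{C_0}=\mu_{C_0}$, and $\mu_j\ge2^{6w}$ by (A.1).

Given the values of $F_k$ used at earlier chunks, $N_j$ is a sum of $N_{j-1}$ independent variables in $[0,2^w]$, each with mean $\mu_j/\mu_{j-1}\ge2^{-w}$. Likewise, the number of arrays counted by $N_C$ that have tag $z$ is a sum of $N_C$ independent indicators, with mean $2^{-t}\ge2^{-w}$ for large $w$.

Hoeffding's inequality [13] states that a sum of $l$ independent variables in $[0,1]$ deviates from its mean by $\Delta$ or more in a given direction with probability at most $\exp(-2\Delta^2/l)$. The same bound holds for sampling without replacement. Thus each sum above, if it has at least $2^{5w}$ terms, is within a factor $1\pm2^{-w/4}$ of its mean, except with probability $2\exp(-2^{w/2})$. For large $w$, these estimates keep the number of terms above $2^{5w}$ inductively.

There are only $2^{O(w)}$ choices of $(k,z,S,u,j)$. We may therefore fix the $F_k$ and $\zeta$ so that all the estimates hold. Dividing by the count for $S=\emptyset$ gives

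$$\Pr\{Y_S=u\mid k,z\}=2^{-|S|}\bigl(1+O(C2^{-w/4})\bigr)\tag{A.3}$$

for every $k$, $z$, safe $S$, and $u$.

We now define the opening. If a reading makes the set of read sites unsafe, the source opens. Otherwise, let $P$ be the conditional probability of the value just read, given $k$, $z$ and the earlier values. The source stays closed with probability $(1-b^{-2})/(2P)$, which is at most 1 for large $w$ by (A.3). At every safe reading, the three outcomes then have probabilities

$$(1-b^{-2})/2,\qquad(1-b^{-2})/2,\qquad b^{-2}.$$

These do not depend on the tag, so the source is sealed.

To bound the cost, couple the interaction before the opening with one in which all values are fair coin flips, independent of the key. In its first $\lfloor\beta b\rfloor$ steps on these flips, a scandictor makes $\lfloor\beta b\rfloor/2$ errors in expectation. The set $S$ that it reads is independent of the key.

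The fractions of the chunks occupied by $S$ have average at most $\beta$. Hoeffding's inequality for sampling without replacement, a union bound over $j$, and (A.1) show that $S$ is unsafe with probability at most $\eta$. Hence the source opens during these steps with probability at most $\eta+1/b$. The cost is at least

$$\frac{\lfloor\beta b\rfloor}{2b}-\eta-\frac1b\ \ge\ \tfrac12h(\theta)-2\eta$$

for large $w$. $\square$

## APPENDIX B

*Proof of Lemma 5:* All coordinates here are those of cells. Every node is placed in the block to whose subnetwork it belongs, and is said to have that block's level. Regard the tile as its own parent.

Call a coordinate *reserved for level $j$* if it is congruent to $2^j$ modulo $2^{j+1}$. No coordinate is reserved for two levels. By (11), a level-$j$ block has side at least $2^{j(j-1)/2}$. Along each axis it therefore contains at least $\lfloor2^{j(j-1)/2-j-1}\rfloor$ coordinates reserved for level $j$.

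The number of level-$j$ nodes in the parent of that block is at most $2^{c'(j+j_0+1)}$, where $c'$ depends only on $d$. So there is a constant $j_1$ such that, for $j>j_1$, the reserved coordinates outnumber these nodes.

For $j>j_1$, place the level-$j$ nodes greedily at cells all of whose coordinates are reserved for level $j$. Do this so that two such nodes in the same parent block differ in every coordinate. Place nodes of levels at most $j_1$ anywhere in their blocks.

Every wire joins two nodes of the same block, or of a block and its parent. Route it by changing one coordinate at a time. The route stays within the larger of the two blocks. Since $d\ge2$, every cell on the route agrees with one of the two endpoints in at least one coordinate.

Fix a cell. A wire through it with an endpoint of level at most $j_1$ stays within a block of level at most $j_1+1$ that contains the cell. The number of such wires is bounded by a constant.

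For any other wire through the cell, choose an axis and an endpoint that agree with the cell in that coordinate. The coordinate determines the endpoint's level. The cell then determines the parent of the endpoint's block, and by the placement rule at most one node there has that level and coordinate. Each node meets at most four wires, so at most $4d$ such wires pass through the cell.

Similarly, the cell holds a bounded number of nodes of levels at most $j_1$, and at most one node of higher level. Inserting a one-input OR node in every cell along every wire completes the layout. $\square$
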